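# The Price of Sharing One Subsample among Candidate Models in AIC-based Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsample-based model averaging fits every candidate model to the same subsample, although each model has its own optimal subsampling probabilities. We ask how much larger a shared subsample must be to serve every candidate as well as one tailored to it. With $q$ arbitrary covariates and all subsets as candidates, the worst-case factor is $q^2/2+O(q)$ for linear regression and exactly $2^q-1$ for logistic regression. For logistic regression with log-concave covariates and no rare class, the dependence on $q$ disappears. Explicit probabilities computed from one pilot fit come within a factor $O(\log(2/H))$ of every competing design, for every submodel and in the Loewner order, where $H$ is the log-loss of the full model. No model for the response is assumed. For Gaussian covariates the logarithm is necessary, and we find its leading constant. Probabilities optimized for the full model can instead lose a factor of order $1/\{H\log(1/H)\}$.

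*Keywords:* Logistic Regression, Log-concavity, Minimax Design, Model Uncertainty, Nonuniform Subsampling

## 1 Introduction

Optimal subsampling is well understood when one model is to be fitted. The best probabilities are proportional to a norm of the influence function; see Wang et al. (2018), Ai et al. (2021) and Imberg et al. (2023). They depend on the residuals of the model, so they change when a covariate is added or removed.

Several proposals address a pool of candidate models. Yu and Wang (2022) select subdata for discriminating among linear models. Mahendran et al. (2022) average the optimal probabilities of the candidates. Yu et al. (2024) derive a subsample AIC and a smoothed AIC estimator, and propose the MASS probabilities, which are optimized for the full model. Their argument for MASS concerns the candidates that contain the best model.

The other candidates matter too. Forward selection must rank underfitted models, and a cap on model size may exclude all models close to the full one. Moreover, an underfitted model keeps appreciable weight until the subsample is large enough to detect its lack of fit. We therefore ask: *by what factor must one shared subsample be enlarged so that every candidate is estimated as accurately as under its own optimal probabilities?* We call this factor the price of sharing. For $m$ candidates, averaging the optimal probabilities shows that it is at most $m$. We know of no better earlier bound, and of no lower bound.

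We give three answers. Firstly, for arbitrary covariates the worst-case price is quadratic in $q$ for linear regression (Theorem 1), whereas the bound $m$ cannot be improved for logistic regression (Theorem 2). Secondly, for log-concave covariates an **i**nverse-**m**argin **s**ubsampling (IMS) strategy serves all logistic submodels at a logarithmic price that involves neither $q$ nor $m$ (Theorem 3). The logarithm is necessary, and we obtain its leading constant in the Gaussian case (Theorem 4). Thirdly, the existing strategies can be almost as poor as uniform sampling for some candidate (Theorem 5).

Several ingredients come from other problems. Well-conditioned $\ell_1$ bases are standard in row sampling (Dasgupta et al., 2009; Cohen and Peng, 2015). Theorem 2 is in the spirit of the lower bound of Munteanu et al. (2018) for approximating the logistic loss at all parameter values. Inverse-margin probabilities appear in selective sampling (Cesa-Bianchi et al., 2006), and Cohen (2015) obtains a logarithmic overhead for sampling all monotone statistics. The geometry behind Theorem 3 follows Balcan and Long (2013), and the anisotropic scaling near the decision boundary appears in Chardon et al. (2024). Kolossov et al. (2023) show that a more accurate pilot model need not select better data.

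Section 2 defines the price. Section 3 treats arbitrary covariates, Section 4 introduces and analyzes IMS, and Section 5 compares it with existing strategies. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Models and Notation

Let $E$ denote expectation under a law of $(x,y)$ with $x\in\mathbb R^q$. This may be the empirical law of $n$ data points or the population law. A candidate model is a nonempty set $S\subseteq\{1,\dots,q\}$. Its fit $\theta_S=\beta_S^{\mathrm T}x_S$ maximizes $E\{y\theta-\psi(\theta)\}$ over linear functions $\theta$ of $x_S$. Here $\psi(\theta)=\theta^2/2$ for linear regression and $\psi(\theta)=\log(1+e^\theta)$ for logistic regression.

A design is a function $\pi(x,y)\ge0$ with $E\pi=1$. On the full data, it draws point $i$ with probability $\pi(x_i,y_i)/n$. A subsample of size $r$ is drawn with replacement, and $\tilde\beta_S$ maximizes the inverse-probability-weighted log-likelihood $\ell_S^*$. With $e_S=y-\dot\psi(\theta_S)$ and the convention $0/0=0$, put

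$$
A_S=E\{\ddot\psi(\theta_S)x_Sx_S^{\mathrm T}\},\qquad V_S(\pi)=E(e_S^2x_Sx_S^{\mathrm T}/\pi),\qquad T_S(\pi)=\operatorname{tr}\{V_S(\pi)A_S^{-1}\}.
$$

Under the regularity conditions of Yu et al. (2024), $\tilde\beta_S$ has asymptotic covariance $A_S^{-1}V_S(\pi)A_S^{-1}/r$ given the data. Their criterion is

$$
\mathrm{AIC}_{\rm sub}(S)=-2r\ell_S^*(\tilde\beta_S)+2T_S(\pi)+2r|S|/n .
$$

Thus $2T_S(\pi)$ is the design-dependent AIC penalty. Also, $T_S(\pi)/(2r)$ is the first-order mean loss of full-data log-likelihood caused by subsampling.

### 2.2 The Price of Sharing

Let $s_S=|e_S|(x_S^{\mathrm T}A_S^{-1}x_S)^{1/2}$. We assume throughout that the fits exist, that $A_S$ is positive definite, and that $0<Es_S<\infty$.

Since $T_S(\pi)=E(s_S^2/\pi)$, the Cauchy–Schwarz inequality shows that the best design for $S$ is $p_S=s_S/Es_S$. For a pool $\mathcal M$ of $m$ models, define

$$
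R_S(\pi)=\frac{T_S(\pi)}{T_S(p_S)}=E(p_S^2/\pi),\qquad \mathcal P=\inf_\pi\max_{S\in\mathcal M}R_S(\pi).
$$

To first order, $R_S(\pi)r$ draws from $\pi$ serve model $S$ as well as $r$ tailored draws. The number $\mathcal P$ is the price of sharing.

**Proposition 1.**

*(a) $\mathcal P\le m$.*

*(b) For any event $G$, $R_S(\pi)\ge\{E(p_S1_G)\}^2/E(\pi1_G)$. Hence $\mathcal P\ge a^2m$ if there are disjoint events $G_S$ with $E(p_S1_{G_S})\ge a$ for all $S\in\mathcal M$.*

*(c) $\mathcal P^{1/2}\ge E\{(m^{-1}\sum_{S\in\mathcal M}p_S^2)^{1/2}\}$.*

## 3 The Price for Arbitrary Covariates

**Theorem 1.** *In linear regression, every dataset admits a design $\pi$, defined without fitting any model, such that*

$$
R_S(\pi)\le q(q+3)/2\quad\text{for all }S.
$$

*Conversely, if $\mathcal M$ contains all models with one or two covariates, the supremum of $\mathcal P$ over datasets is at least $q(q+1)/2$.*

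The models with one or two covariates therefore account for almost the whole worst-case price of all $2^q-1$ models. The reason is that the scores of all linear submodels lie in one space of quadratic functions. Logistic scores have no such structure.

**Theorem 2.** *In logistic regression, for every pool of $m$ distinct models, the supremum of $\mathcal P$ over datasets equals $m$. This remains true if the classes are balanced and every submodel is correctly specified for the law of $y$ given its own covariates.*

For all subsets, the worst-case price is thus $2^q-1$. Without a condition on the data, no design improves on pooling the tailored subsamples.

## 4 One Subsample for All Logistic Submodels

Write $\varepsilon=2y-1$, $\sigma(t)=1/(1+e^{-t})$ and $L(\theta)=E\log(1+e^{-\varepsilon\theta})$. From now on, $E$ refers to the population law.

### 4.1 Inverse-Margin Subsampling Strategy

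Given a pilot predictor $\theta_0=\beta_0^{\mathrm T}x$, define

$$
\pi^{\rm IMS}=\frac{F(\varepsilon\theta_0)}{EF(\varepsilon\theta_0)},\qquad F(t)=\sqrt{1+t^2}-t .
$$

On the full data, this requires one pilot fit and $O(nq)$ further operations, as MASS does. The subsample AIC and its weights are then computed as usual.

For logistic regression, MASS has the same form with $\log(1+e^{-t})$ in place of $F(t)$. Up to scaling and reflection, IMS replaces the softplus function by the squareplus function (Barron, 2021). Both grow linearly on misclassified points. On correctly classified points, MASS decays exponentially in the margin, while IMS decays like its reciprocal.

The slow decay is what the submodels need. A submodel with loss of order $1/b$ draws its information from points within about $1/b$ of the pilot's decision boundary. IMS gives comparable mass to each dyadic range of distances, and about $\log(1/H)$ ranges are relevant.

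### 4.2 Theoretical Properties

**Assumption 1.** *The law of $x$ is log-concave and $Exx^{\mathrm T}$ is nonsingular. A constant coordinate, that is, an intercept, is allowed.*

**Assumption 2.** *Each class has probability at least $p_0>0$, and $L(\beta^{\mathrm T}x)$ attains its minimum $H$ over $\beta\in\mathbb R^q$.*

**Assumption 3.** *The pilot satisfies $L(\theta_0)\le2H$.*

The covariates may be arbitrarily correlated, and no model needs to be correct. The pilot need not be consistent. Let $l_S=\log(1+e^{-\varepsilon\theta_S})$.

**Theorem 3.** *Under Assumptions 1–3, there is a constant $C$ depending only on $p_0$ such that the following hold with $\Gamma=C\log(2/H)$.*

*(i) For every model $S$ and every design $\pi$,*

$$
V_S(\pi^{\rm IMS})\preceq\Gamma\,V_S(\pi).
$$

*In particular, $\mathcal P\le\max_SR_S(\pi^{\rm IMS})\le\Gamma$ for every pool.*

*(ii) If $f=l_S$ or $f=l_S-l_{S'}$ for any models $S,S'$, then*

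$$
E(f^2/\pi^{\rm IMS})\le\Gamma(E|f|)^2=\Gamma\inf_\pi E(f^2/\pi).
$$

Part (i) covers the AIC penalty, the A- and L-criteria, and the variance of every linear contrast at once. Part (ii) concerns the quantities that determine the model weights. For example, the subsample estimates the log-loss of each fit $\theta_S$ with relative standard deviation at most $(\Gamma/r)^{1/2}$.

**Remark 1.** For i.i.d. data, fixed $q$ and a fixed pilot, the same inequalities hold for the empirical law, almost surely for all large $n$, after enlarging $C$. See Section S.4.

To show that the logarithm is necessary, consider the model

$$
x\sim N(0,\Sigma),\qquad \operatorname{pr}(y=1\mid x)=\sigma(\beta^{\mathrm T}x),\qquad\beta^{\mathrm T}\Sigma\beta=\gamma^2. \tag{1}
$$

Here $H\asymp1/\gamma$ for $\gamma\ge1$. Let $\mathcal P^*(\gamma)$ be the supremum of $\mathcal P$ over all $q$, all $(\Sigma,\beta)$ satisfying (1), and all pools.

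Let $\lambda^2=\int t^2\sigma'(t)\,dt$ be the variance of the logistic distribution. Let $\eta\sim N(0,1)$ and $\chi^2_{k-1}$ be independent, with $\chi_0^2=0$, and put $W=(t^2/\lambda^2+\chi^2_{k-1})^{1/2}$. Define

$$
N_k=\int\sigma(-t)^2E\{W^2(t+\lambda\eta)_+\}\,dt,\qquad D_k=\int\sigma(-t)E\{W1(t+\lambda\eta>0)\}\,dt .
$$

Since $N_k\asymp k$ and $D_k\asymp\sqrt k$, the constant $c_*=\sup_{k\ge1}N_k/D_k^2$ is finite and positive.

**Theorem 4.** *As $\gamma\to\infty$,*

$$
\mathcal P^*(\gamma)=\{c_*+o(1)\}\log\gamma .
$$

*The upper bound is attained by IMS with $\beta_0=\beta$, mixed with a vanishing fraction of two other explicit designs. Moreover, a price of order $\log\gamma$ already occurs for $O(\log\gamma)$ nested models with independent covariates.*

## 5 Comparison with Existing Strategies

Let $\pi_{\rm full}$ be either MASS or an OSMAC design (Wang et al., 2018) for the full model, evaluated at the true parameter. In the OSMAC case, $\pi_{\rm full}\propto|y-\sigma(\beta^{\mathrm T}x)|\,\|Ux\|$ for a nonzero matrix $U$. As in Yu et al. (2024), we allow defensive mixing with the uniform design $\pi\equiv1$.

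**Theorem 5.** *There are absolute constants $c,C>0$ such that the following hold in model (1) for all large $\gamma$.*

*(i) Uniform sampling satisfies $R_S(1)\le C\gamma$ for every $S$.*

*(ii) There is an example with two independent covariates in which $S=\{1\}$ has loss at most $C\log\gamma/\gamma$ and*

$$
R_S\{(1-\rho)\pi_{\rm full}+\rho\}\ge c\gamma/\log\gamma\quad\text{for all }\rho\in[0,1].
$$

*(iii) For every $m$, there is a pool of $m$ models for which the equally weighted average of the tailored designs has $R_S\ge c\min(m,\gamma)$ at the true model.*

The models in (iii) have one covariate each, so the average is the design of Mahendran et al. (2022) with equal prior weights. The model in (ii) is a real competitor: its expected AIC gap from lack of fit is $2r\{L(\theta_S)-H\}$, which stays bounded for $r\le\gamma/\log\gamma$.

Thus no choice of $\rho$ lets MASS or OSMAC improve on the worst case of uniform sampling by more than a logarithm. IMS reduces that worst case from order $\gamma$ to order $\log\gamma$.

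## 6 Conclusion

The worst-case price of sharing is quadratic in the number of covariates for linear regression and exponential for logistic regression. With log-concave covariates, the logistic price is governed by how well the classes can be separated, and only logarithmically. Changing the tail of the MASS probabilities attains the optimal order.

The results concern sampling with replacement and the first-order variances of inverse-probability-weighted estimators. We have not optimized the constant in Theorem 3, and we report no numerical experiments. Rare classes are not covered, because that constant depends on $p_0$.

---

# Supplementary Material

The positive constants $c,C$ may change from line to line. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

## S.1 Proof of Proposition 1

For (a), the design $\pi=m^{-1}\sum_Sp_S$ satisfies $p_S\le m\pi$. The inequality in (b) is Cauchy–Schwarz, and one of $m$ disjoint events has $\pi$-mass at most $1/m$. For (c), let $\bar p^2=m^{-1}\sum_Sp_S^2$. Then $\max_SR_S(\pi)\ge E(\bar p^2/\pi)\ge(E\bar p)^2$. □

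## S.2 Proof of Theorem 1

*Upper bound.* Let $\mathcal W\subset L_1$ be the span of the functions $x_jx_k$ and $yx_j$. Its dimension $d$ is at most $q(q+3)/2$.

Choose $f_1,\dots,f_d\in\mathcal W$ of unit $L_1$ norm that maximize the absolute determinant (an Auerbach basis). By Cramer's rule, every $f=\sum_ac_af_a$ has $|c_a|\le E|f|$. Hence $\pi=d^{-1}\sum_a|f_a|$ is a design, and

$$
|f|\le d\,\pi\,E|f|\qquad\text{for all }f\in\mathcal W .
$$

Apply this to $f=e_S\,g^{\mathrm T}A_S^{-1/2}x_S$ and average over a standard normal vector $g$. The average of $|f|$ is a fixed multiple of $s_S$. Therefore $p_S\le d\pi$, and $R_S(\pi)\le d$.

*Lower bound.* Let $\mathbf e_j$ be the coordinate vectors, and let $t\to\infty$ with $q$ fixed. The dataset consists of the following disjoint groups.

- For each $j$, the group $G_{\{j\}}$ has two points, with $x=\mathbf e_j$ and $y=t^{4j}\pm t$.
- For each $j<k$, the group $G_{\{j,k\}}$ has two points, with $x=t^{-2j}\mathbf e_j\pm t^{-2k}\mathbf e_k$ and $y=0$.

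The Gram matrix is diagonal, with entries $2+2(q-1)t^{-4j}$. In every model containing $j$, the coefficient of $x_j$ is therefore $t^{4j}+O(1)$. Also $s_S\asymp|e_S|\,\|x_S\|$.

For $S=\{j\}$, this gives $s_S\asymp t$ on $G_S$ and $s_S=O(1)$ elsewhere. For $S=\{j,k\}$, it gives $s_S\asymp t^{2(k-j)}\ge t^2$ on $G_S$ and $s_S=O(t)$ elsewhere. Thus $E(p_S1_{G_S})\to1$ for these $q(q+1)/2$ models, and Proposition 1(b) applies. □

## S.3 Proof of Theorem 2

Fix a rational $\delta\in(0,1)$ and let the integer $M$ tend to infinity. Let $\varepsilon$ be a fair sign. Independently of it, let $z_1,\dots,z_q$ be i.i.d. on $\{\pm1,\pm M\}$ with

$$
\operatorname{pr}(|z_j|=1)=\delta,\qquad\operatorname{pr}(z_j=a)=2^a\operatorname{pr}(z_j=-a).
$$

Put $x=\varepsilon z$ and $y=(1+\varepsilon)/2$. All probabilities are rational, so this is the empirical law of a dataset.

By Bayes' rule, the log-odds given $x_S$ are $(\log2)\sum_{j\in S}x_j$. Every submodel is therefore correct, and $|e_S|=\sigma\{-(\log2)\sum_{j\in S}z_j\}$. In particular, $s_S$ depends only on $z_S$.

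Let $B_S=\{|z_j|=1\text{ for all }j\in S\}$. With constants depending only on $(q,\delta)$, the contribution of $B_S$ gives $A_S\succeq cI$, while $A_S\preceq qM^2I$. Hence $E(s_S1_{B_S})\ge c/M$ and $s_S\le CM|e_S|$.

Outside $B_S$ there are two cases. Either $z_j=-M$ for some $j\in S$, which has probability at most $q2^{-M}$, or $|e_S|\le2^{q-M}$. Thus $E(s_S1_{B_S^c})\le CM2^{-M}$, and $E(p_S1_{B_S})\to1$.

The events $G_S=B_S\cap\{|z_j|=M\text{ for all }j\notin S\}$ are disjoint. By independence, $E(p_S1_{G_S})\to(1-\delta)^{q-|S|}$. Proposition 1(b) gives $\liminf\mathcal P\ge(1-\delta)^{2q}m$. Let $\delta\to0$ and use Proposition 1(a). □

## S.4 Proof of Theorem 3

Constants in this section depend only on $p_0$. By Assumption 1, $x$ is an affine function of a log-concave vector $\xi$ with mean zero and identity covariance. Appending independent normal coordinates if necessary, assume that $\xi$ has dimension at least three. For an affine function $g=g_0+g_1^{\mathrm T}\xi$, call $g_1$ its slope and write $\|g\|^2=g_0^2+\|g_1\|^2$.

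We use one standard fact. The orthogonal projection of $\xi$ on any three-dimensional subspace has a log-concave density $f$ satisfying

$$
c\,1(\|z\|\le c)\le f(z)\le Ce^{-c\|z\|}, \tag{S.1}
$$

with absolute constants (Lovász and Vempala, 2007; Klivans et al., 2009). In particular, the one-dimensional marginals have bounded densities.

**Lemma S.1.** *One can write $\theta_0=\gamma_0u+\alpha_0$ with $u=w^{\mathrm T}\xi-z_0$, where $\gamma_0\ge0$, $\|w\|=1$ and $|z_0|,|\alpha_0|\le C$. With $\gamma=\max(1,\gamma_0)$, the following hold.*

*(a) In every three-dimensional subspace containing $w$, we have $f\ge c$ on a ball $B$ of radius $c$ whose center lies on $\{u=0\}$ and has norm at most $C$.*

*(b) $H\asymp1/\gamma$, $\operatorname{pr}(\varepsilon u\le0)\le C/\gamma$, and $E(\varepsilon u)_-\le C/\gamma^2$.*

*(c) Every fit $\theta_S$ lies in the convex set*

$$
\mathcal T=\{bu+\zeta:\ 1\le b\le C\gamma,\ \zeta\text{ affine},\ \|\zeta\|\le C\}.
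$$

*Proof.* Let $\theta$ be $\theta_0$ or a fit $\theta_S$, with slope $bw$, where $b\ge0$ and $\|w\|=1$. Then $L(\theta)\le2\log2$ and $L(\theta)\le2L(\theta/4)$. Since $\log(1+e^{-t})=t_-+\log(1+e^{-|t|})$,

$$
L(\theta/4)\le L(\theta)/4+Ee^{-|\theta|/4}\le L(\theta)/4+C/b .
$$

Therefore

$$
L(\theta)\le C/\max(1,b). \tag{S.2}
$$

Markov's inequality gives $\operatorname{pr}(\varepsilon\theta<-4/p_0)\le p_0/2$. So both $\{\theta\ge-4/p_0\}$ and $\{\theta\le4/p_0\}$ have probability at least $p_0/2$. Hence there is a $z_0$ between the $p_0/2$ and $1-p_0/2$ quantiles of $w^{\mathrm T}\xi$ at which $|\theta|\le4/p_0$. Chebyshev's inequality gives $|z_0|\le C$, so

$$
\|\theta\|\le C\max(1,b). \tag{S.3}
$$

Taking $\theta=\theta_0$ yields the stated representation. From now on, $w$ and $z_0$ refer to $\theta_0$.

(a) Suppose $z_0\ge0$; the other case is symmetric. For a small $c_1$, we have $\operatorname{pr}(u\ge c_1)\ge p_0/4$. By the tail bound in (S.1), some point $z^*$ satisfies $u(z^*)\ge c_1$, $\|z^*\|\le C$ and $f(z^*)\ge c$. Put $s=z_0/\{z_0+u(z^*)\}\le1-c$. By log-concavity and (S.1), $f\ge c$ on $sz^*+(1-s)\{z:\|z\|\le c\}$. This ball is centered on $\{u=0\}$.

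(b) By (a), $\operatorname{pr}(|u|\le1/\gamma)\ge c/\gamma$, and $|\theta_0|\le C$ on this event. So $L(\theta_0)\ge c/\gamma$. With (S.2) and Assumption 3, this gives $H\asymp1/\gamma$.

On $\{\varepsilon u\le0\}$, the loss of $\theta_0$ is at least $c$, which gives the second claim. The third is trivial if $\gamma_0<1$. Otherwise it follows from $\gamma(\varepsilon u)_-\le(\varepsilon\theta_0)_-+C1(\varepsilon u\le0)$.

(c) Let $b$ be the norm of the slope of $\theta_S$. If $b<1$, then $\|\theta_S-u\|\le C$ by (S.3). Suppose $b\ge1$. Then $H\le L(\theta_S)\le C/b$, so $b\le C\gamma$. With $v=\theta_S/b$,

$$
\operatorname{pr}(uv<0)\le\operatorname{pr}(\varepsilon u\le0)+L(\theta_S)/\log2\le C/b .
$$

Take $B$ in a subspace containing $w$ and the slope $w'$ of $v$. Let $a$ be the value of $v$ at the center of $B$, so that $|a|\le C$ by (S.3). By (a), the volume $\nu$ of $B\cap\{uv<0\}$ is at most $C/b$.

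Comparing the volumes of $B\cap\{u>0\}$ and $B\cap\{v>0\}$ gives $\nu\ge c|a|$. The set $B\cap\{u(v-a)<0\}$ is a double wedge of volume at least $c\|w-w'\|$. It differs from $B\cap\{uv<0\}$ only within a slab of width $|a|$, so $\nu\ge c\|w-w'\|-C|a|$. Hence $|a|+\|w-w'\|\le C/b$, and $\|\theta_S-bu\|\le C$. □

**Lemma S.2.** *Let $\theta\in\mathcal T$. Let $h=\sigma(-\varepsilon\theta)a$ for an affine function $a$, or $h=\log(1+e^{-\varepsilon\theta})$. Then*

$$
E(h^2/\pi^{\rm IMS})\le C\log(2\gamma)\,(E|h|)^2 .
$$

*Proof.* Since $|(\log F)'|\le1$, we have $F(\varepsilon\theta_0)\asymp F(\varepsilon\gamma_0u)$. Also $F(t)=2t_-+F(|t|)$ and $F(|t|)\le1/(1+|t|)$. Lemma S.1(b) and the bounded density of $u$ give

$$
EF(\varepsilon\theta_0)\le C\log(2\gamma)/\gamma. \tag{S.4}
$$

Write $\theta=bu+\zeta$ and $a=\alpha u+g$, where the slope of $g$ is orthogonal to $w$. Fix a three-dimensional subspace containing $w$ and the slopes of $\zeta$ and $g$. Let $Z$ be one plus the norm of the projection of $\xi$ on it. By (S.1), for every $G\ge0$ and $j\le8$,

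$$
E\{G(u)Z^j\}\le C\int G(s)\,ds. \tag{S.5}
$$

We claim that

$$
E\left\{\frac{\sigma(-\varepsilon\theta)^2(b|u|+Z)^2}{F(\varepsilon\gamma_0u)}\right\}\le\frac{C\gamma}{b^2}. \tag{S.6}
$$

Note that $1/F(t)\le1+2t_+$. If $\gamma_0<1$, then $b\le C$ and (S.6) is a moment bound. So let $\gamma_0=\gamma$.

On $\{\varepsilon u>0\}$ we have $\varepsilon\theta\ge b|u|-CZ$. Hence

$$
\sigma(-\varepsilon\theta)\le e^{-(b|u|-CZ)_+}\le CZ^3(1+b|u|)^{-3}.
$$

The integrand in (S.6) is then at most $CZ^8(1+b|u|)^{-4}(1+\gamma|u|)$. By (S.5), this event contributes at most $C(1/b+\gamma/b^2)$.

On $\{\varepsilon u\le0\}$ we have $F(\varepsilon\gamma u)\ge1+\gamma|u|$. By Cauchy–Schwarz, Lemma S.1(b) and (S.5), this event contributes at most

$$
\frac{2b^2}{\gamma}E(\varepsilon u)_-+2\operatorname{pr}(\varepsilon u\le0)^{1/2}\left\{E\frac{Z^4}{(1+\gamma|u|)^2}\right\}^{1/2}\le\frac{Cb^2}{\gamma^3}+\frac C\gamma .
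$$

Since $b\le C\gamma$, both contributions are at most $C\gamma/b^2$. This proves (S.6).

For $h=\sigma(-\varepsilon\theta)a$, put $Q=|\alpha|/b+\|g\|$. Then $|a|\le Q(b|u|+Z)$, so (S.4) and (S.6) give

$$
E(h^2/\pi^{\rm IMS})\le C\log(2\gamma)\,Q^2/b^2 .
$$

For the matching lower bound, the ball $B$ contains a cylinder $\{|u|\le c/b\}\times\Delta$, where $\Delta$ is a disc of radius $c$ with bounded center. On this cylinder, $|\theta|\le C$ and $f\ge c$. Substituting $u=u'/b$ and using the equivalence of norms on affine functions,

$$
E|h|\ge\frac cb\int_{[-c,c]\times\Delta}|\alpha u'/b+g|\ge\frac{cQ}b .
$$

For the second choice of $h$, use $\log(1+e^{-t})\le2(1+|t|)\sigma(-t)$ and $1+|\theta|\le C(b|u|+Z)$. Both bounds then hold with $Q=1$. □

*Proof of the theorem.* By Lemma S.1(b), $\log(2\gamma)\le C\log(2/H)$. For any vector $v$, apply Lemma S.2 with $\theta=\theta_S$ and $a=v^{\mathrm T}x_S$. Together with Cauchy–Schwarz, it gives

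$$
v^{\mathrm T}V_S(\pi^{\rm IMS})v\le\Gamma(E|e_Sa|)^2\le\Gamma\,v^{\mathrm T}V_S(\pi)v .
$$

This proves (i). The case $f=l_S$ of (ii) is also contained in Lemma S.2.

For a difference, let $a=\theta_S-\theta_{S'}$ and $h_s=\sigma\{-\varepsilon(\theta_{S'}+sa)\}|a|$. Then $|l_S-l_{S'}|=\int_0^1h_s\,ds$. Since $\mathcal T$ is convex, Minkowski's inequality and Lemma S.2 give

$$
\left[E\frac{(l_S-l_{S'})^2}{\pi^{\rm IMS}}\right]^{1/2}\le\Gamma^{1/2}\int_0^1Eh_s\,ds=\Gamma^{1/2}E|l_S-l_{S'}| .
$$

This completes the proof. □

For Remark 1, enlarge the constant in $\mathcal T$ so that it contains a neighborhood of every population fit. The empirical fits converge almost surely to the population fits, by convexity. The moments in Lemma S.2 converge uniformly over $\theta\in\mathcal T$ and $\|a\|=1$, by the uniform law of large numbers, and $E|h|$ is bounded below on this compact set. So Lemma S.2 eventually holds for the empirical law with twice the constant, and the argument above applies.

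## S.5 Proof of Theorem 4

Constants are now absolute. Let $\varphi$ be the standard normal density, $\varphi_0=\varphi(0)$, and $u=\beta^{\mathrm T}x/\gamma$.

*Step 1: the fits.* Let $|S|=k$. Write $u=\kappa v+\tau\eta$ with $\kappa,\tau\ge0$ and $\kappa^2+\tau^2=1$. Here $v$ is a standard normal linear function of $x_S$, and $\eta\sim N(0,1)$ is independent of $x_S$.

The other $k-1$ standardized coordinates of $x_S$ are independent of $(u,v,y)$. The score equations therefore give $\theta_S=bv$, where

$$
g(b)=\kappa g(\gamma),\qquad g(b):=E\{v\sigma(bv)\}=\varphi_0-E\{|v|\sigma(-b|v|)\}.
$$

As $\kappa$ increases from $0$ to $1$, $b$ increases from $0$ to $\gamma$. Since $\int|t|\sigma(-|t|)\,dt=\lambda^2/2$, we have $1-g(b)/\varphi_0\le\lambda^2/(2b^2)$, with asymptotic equality as $b\to\infty$.

It follows that $b\tau\le\lambda$ always. Moreover, $b\tau\to\lambda$ when $b\to\infty$ and $b/\gamma\to0$. We call this the *intermediate regime*.

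*Step 2: the tailored designs.* Put $t=\varepsilon bv$ and $z=\varepsilon bu$. In standardized coordinates, $A_S$ is diagonal. As $b\to\infty$, its first entry is asymptotic to $\varphi_0\lambda^2/b^3$, and the others to $\varphi_0/b$. Thus, with $W^2=t^2/\lambda^2+\chi^2_{k-1}$,

$$
p_S=\{1+o(1)\}\frac{\sigma(-t)W}{E\{\sigma(-t)W\}}\qquad(b\to\infty), \tag{S.7}
$$

uniformly in $k$ and $(x,y)$. The two sides agree up to constant factors whenever $b\ge2\lambda$.

Rename $\varepsilon\eta$ as $\eta$. Then $z=\kappa t+b\tau\eta$, and $(t,\eta)$ has density

$$
2b^{-1}\varphi(t/b)\varphi(\eta)\sigma(\gamma z/b).
$$

For $b\ge2\lambda$ we have $\kappa\ge1/2$ and $\sigma(\gamma z/b)\le\min(1,e^z)$. Hence $\sigma(-t)\sigma(\gamma z/b)\le e^{-|t|/2+\lambda|\eta|}$. With $G_b=\{1\le\varepsilon bu<2\}$, we obtain for all $b\ge2\lambda$

$$
E\{\sigma(-t)W\}\asymp\frac{\sqrt k}b,\qquad E\{\sigma(-t)^2W^2(1+|z|)^2\}\le\frac{Ck}b,\qquad E(p_S1_{G_b})\ge c. \tag{S.8}
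$$

The lower bounds come from the region $|\eta|<1/(4\lambda)$, $5/4<\kappa t<7/4$.

In the intermediate regime, $z\to t+\lambda\eta$ and $\sigma(\gamma z/b)\to1(t+\lambda\eta>0)$ almost everywhere. Dominated convergence gives

$$
E\{\sigma(-t)W\}\sim\frac{2\varphi_0D_k}b,\qquad E\{\sigma(-t)^2W^2z_+\}\sim\frac{2\varphi_0N_k}b. \tag{S.9}
$$

This is uniform in $k$, because $E(W^2\mid t,\eta)/k\le1+t^2/\lambda^2$.

*Step 3: the upper bound.* Take $\theta_0=\gamma u$. Since $F(s)\sim1/(2s)$ as $s\to\infty$,

$$
EF(\varepsilon\gamma u)=EF(\gamma|u|)+O(1/\gamma)\sim\varphi_0\log\gamma/\gamma .
$$

Also $1/F(\varepsilon\gamma u)\le1+2\gamma z_+/b$. In the intermediate regime, (S.7)–(S.9) give

$$
R_S(\pi^{\rm IMS})\le\{1+o(1)\}\frac{\varphi_0\log\gamma}\gamma\cdot\frac{b^2}{4\varphi_0^2D_k^2}\left(\frac{4\gamma\varphi_0N_k}{b^2}+\frac{Ck}b\right)\le\{c_*+o(1)\}\log\gamma .
$$

For the remaining values of $b$, let $\pi_1\propto(1+\gamma|u|)^{-2}$. Then $1/\pi_1\le C\gamma b^{-2}(1+|z|)^2$. By (S.8), for $b\ge2\lambda$,

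$$
R_S(1)\le Cb,\qquad R_S(\pi_1)\le C\gamma/b. \tag{S.10}
$$

For $b<2\lambda$ we have $Es_S^2\le Ck$ and $Es_S\ge c\sqrt k$, so $R_S(1)\le C$.

Set $K=(\log\gamma)^{1/3}$ and

$$
\pi=(1-2/K)\,\pi^{\rm IMS}+(1+\pi_1)/K .
$$

Models with $b\le K$ or $b\ge\gamma/K$ have $R_S(\pi)\le CK^2=o(\log\gamma)$. All other models are in the intermediate regime. Hence $\max_SR_S(\pi)\le\{c_*+o(1)\}\log\gamma$.

*Step 4: the lower bound.* Fix $k$, and let $\Lambda=\log(\gamma/K^2)$. Draw $b_1,\dots,b_m$ independently from the density $1/(\Lambda b)$ on $[K,\gamma/K]$. Let $(\kappa_i,\tau_i)$ correspond to $b_i$ as in Step 1.

Take as covariates $u$, the variables $v_i=\kappa_iu+\tau_i\eta_i$ with independent standard normal $\eta_i$, and $k-1$ further independent standard normal variables for each $i$. Model $S_i$ consists of $v_i$ and its $k-1$ companions. Its fit is $b_iv_i$.

Apply Proposition 1(c) and average over the $b_i$. Given $(u,y)$, the variables $p_{S_i}^2$ are then i.i.d. Letting $m\to\infty$, the law of large numbers and Fatou's lemma give

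$$
\mathcal P^*(\gamma)^{1/2}\ge E\big[\{E(p_{S_1}^2\mid u,y)\}^{1/2}\big].
$$

Suppose $\varepsilon u=a\in[K^2/\gamma,K^{-2}]$. Given also $b_1=b$, we have $t=\kappa ba+b\tau\eta$ with $\eta$ standard normal. Use (S.7) and (S.9), and substitute $z=ba$:

$$
E(p_{S_1}^2\mid u,y)=\frac{1+o(1)}{\Lambda(2\varphi_0D_ka)^2}\int_{Ka}^{\gamma a/K}z\,E\{\sigma(-t)^2W^2\}\,dz .
$$

Along any sequence of such $a$, the range of integration tends to $(0,\infty)$, and $t\to z+\lambda\eta$ for each fixed $z$. By Fatou's lemma, the integral has lower limit at least

$$
\int_0^\infty z\,E\{\sigma(-t)^2W^2\}\big|_{t=z+\lambda\eta}\,dz=N_k .
$$

On this range of $a$, the density of $\varepsilon u$ is $2\varphi(a)\sigma(\gamma a)\sim2\varphi_0$. Therefore

$$
\mathcal P^*(\gamma)^{1/2}\ge\{1-o(1)\}\frac{\sqrt{N_k}}{D_k\sqrt\Lambda}\int_{K^2/\gamma}^{K^{-2}}\frac{da}a=\{1-o(1)\}\left(\frac{N_k}{D_k^2}\log\gamma\right)^{1/2}.
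$$

Since $k$ is arbitrary, $\liminf\mathcal P^*(\gamma)/\log\gamma\ge c_*$.

*Step 5: nested models.* Let $m=1+\lfloor\log_2\{\gamma/(2\lambda)\}\rfloor$ and $b_j=2^{j-m}\gamma$. Take $\Sigma=I_m$, and choose $\beta$ so that $\sum_{i\le j}\beta_i^2=\gamma^2g(b_j)^2/g(\gamma)^2$. The model $\{1,\dots,j\}$ then has $b=b_j$. The events $G_{b_j}$ are disjoint, so (S.8) and Proposition 1(b) give $\mathcal P\ge cm$. □

## S.6 Proof of Theorem 5

(i) This follows from (S.10), the line after it, and $b\le\gamma$.

(ii) In Step 1 above, take $x=(v,\eta)$ and $b=\gamma/(3\log\gamma)$. By (S.2), the model $S=\{1\}$ has loss at most $C/b$.

On $G_b$, both $\sigma(-\varepsilon\gamma u)$ and $\log(1+e^{-\varepsilon\gamma u})$ are at most $e^{-\gamma/b}=\gamma^{-3}$. Integrating over $\{|u|\le1/\gamma\}$ shows that the normalizing constant is at least $c/\gamma$ for MASS. For OSMAC it is at least $c\|U\|/\gamma^2$, where $\|U\|$ is the spectral norm. In both cases $E(\pi_{\rm full}1_{G_b})\le C/\gamma$.

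Since $\operatorname{pr}(G_b)\le C/b$, every mixture $(1-\rho)\pi_{\rm full}+\rho$ gives $G_b$ mass at most $C/b$. Now (S.8) and Proposition 1(b) yield $R_S\ge cb$.

(iii) Take $\Sigma=I_m$, $\beta=(\gamma,0,\dots,0)^{\mathrm T}$, and the $m$ models with one covariate. For $j\ge2$ the fit is zero, so $p_{\{j\}}=|x_j|/E|x_j|$ is independent of $(u,y)$. The averaged design therefore gives $G_\gamma$ mass at most $1/m+C/\gamma$. By (S.8) and Proposition 1(b), $R_{\{1\}}\ge c\min(m,\gamma)$. □
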